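\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Multimodal Co-Training Bound\\ with an Explicit Benefit Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Pan and Woodard's generalization bound for multimodal co-training. Their bound subtracts from the supervised complexity penalty an unspecified benefit $\Gamma$, which grows with the unlabeled fraction, the agreement between views, and their conditional independence. We prove it with a closed formula for $\Gamma$ and numerical constants. The argument rests on one observation: a model whose independent views agree is nearly a function of the label, so it can overfit only on a small set. Pseudo-labels and training dynamics play no part. The resulting benefit can cancel the whole leading complexity term. We also show that $\Gamma$ must be allowed to depend on the labeled sample size, a dependence that the original notation omits.
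\end{abstract}

\section{Introduction}
Labels are expensive, while unlabeled examples often arrive in several modalities at once. Co-training~\cite{BM} takes advantage of this by fitting a classifier to each modality and pushing the classifiers toward the same predictions. A basic question is how much their agreement protects against overfitting.

The main theorem of Pan and Woodard~\cite[Theorem 3.7]{PW} answers with a supervised risk bound from which a benefit $\Gamma$ is subtracted. Their argument passes through a mixture of true and pseudo-labeled data, a monotonicity proposition, a supervised uniform bound, and a concentration estimate for disagreement. It does not define $\Gamma$, and it asserts the subtraction without deriving it. We know of no other proof of the statement. This paper replaces that chain with an averaging step and one classical inequality.

\subsection{Contributions}

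\textbf{A short proof:} We prove the bound for all models in the class simultaneously. No result of~\cite{PW} is used, and the assumptions of view sufficiency, initial accuracy, and reliable pseudo-labels are not needed.

\textbf{An explicit benefit:} Our $\Gamma$ has all three required monotonicity properties. It multiplies the leading complexity term by a factor that tends to zero as the unlabeled fraction, agreement, and independence tend to one.

\textbf{The scope of the statement:} We read the original theorem with two conventions: $\Gamma$ may depend on the labeled sample size, and that size is at least twice the dimension. Simple examples show that neither convention can just be dropped.

\subsection{Related Work}
Blum and Mitchell~\cite{BM} introduced co-training with conditionally independent views. Dasgupta, Littman, and McAllester~\cite{DLM} bounded error by disagreement for suitably nontrivial predictors. Abney~\cite{Abney} formulated the underlying fact that disagreement bounds the probability of the minority prediction within each class, and extended it to weak dependence. Balcan and Blum~\cite{BB} used the related fact that a pair with low disagreement is close to the target, its complement, or a constant. Our Lemma~\ref{lem} is a total-variation version of these observations, and its idea belongs to those works. Our step is to apply it to the gap between true and empirical risk. For that purpose all four cases are harmless, so none has to be excluded.

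Agreement also reduces complexity in the bounds of Leskes~\cite{Leskes}, and Rosenberg and Bartlett~\cite{RB} computed an explicit reduction for co-regularized kernel classes. Wang and Zhou~\cite{WZ} studied the training rounds themselves. Our concentration tool is the relative deviation inequality of Vapnik and Chervonenkis, in the two-sided form proved by Cortes, Greenberg, and Mohri~\cite{CGM}. Using it on events of small probability is a standard localization technique.

\section{Preliminary and Problem Formulation}
\subsection{Notation and Definitions}
Let $(X,Y)\sim P$ with $Y\in\{0,1\}$. We observe $N_L$ labeled and $N_U\ge1$ unlabeled examples, all independent. For a loss $\ell$, write $R(h)=\mathbb E\,\ell(h(X),Y)$, and let $\hat R(h)$ be the average loss on the labeled sample. For a complexity parameter $d=d_{\rm eff}\ge1$ and $\delta\in(0,1)$, put
\[
n=N_L,\qquad N=N_L+N_U,\qquad \eta=\frac{N_U}{N},\qquad
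B=\sqrt{\frac{d\ln(n/d)+\ln(1/\delta)}{n}}.
\]

We use two classical facts, with the usual measurability conventions. By Sauer's lemma~\cite{Sauer}, a class of VC dimension at most $d$ has at most $(em/d)^d$ patterns on $m\ge d$ points. The relative deviation inequality~\cite[Section 3, case $\alpha=2$]{CGM} concerns a family of events with at most $\Pi$ patterns on any $2m$ points. Let $\hat P$ be the empirical measure of $m$ independent draws from $P$, and let $\varepsilon\ge2\sqrt{\ln(8\Pi/\delta')/m}$. With probability at least $1-\delta'$, every event $A$ in the family satisfies
\begin{equation}\label{eq:vc}
|P(A)-\hat P(A)|\le\varepsilon\sqrt{\max\{P(A),\hat P(A)\}}.
\end{equation}
Factoring the left side as a difference of squares, and then substituting back, gives
\begin{equation}\label{eq:root}
\Bigl|\sqrt{P(A)}-\sqrt{\hat P(A)}\Bigr|\le\varepsilon,
\qquad
|P(A)-\hat P(A)|\le\varepsilon\bigl(\sqrt{P(A)}+\varepsilon\bigr).
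\end{equation}

\subsection{The Multimodal Learning Setting}
An input has two views, $X=(X^{(1)},X^{(2)})$. A model in $\mathcal H$ consists of binary view classifiers $h^{(1)}(X^{(1)})$ and $h^{(2)}(X^{(2)})$ and a combined binary classifier $h(X)$.

Let $\Delta$ be the event that these three predictions are not all equal. The \emph{agreement} $a$ is the fraction of unlabeled examples outside $\Delta$. The usual combination rules, such as averaging scores or following the more confident view, return the common prediction when the views agree. For these rules, $1-a$ is exactly the empirical disagreement rate of~\cite{PW}.

Let $P_\perp$ be the law obtained by drawing $Y$ and then drawing the views independently from their conditional laws given $Y$. The \emph{independence} parameter, which is left undefined in~\cite{PW}, is here
\[
\iota=1-\sup_A|P(A)-P_\perp(A)|\in[0,1].
\]
The views are conditionally independent exactly when $\iota=1$.

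\subsection{Problem Formulation}
The claim of~\cite[Theorem 3.7]{PW} is that, with probability at least $1-\delta$, the co-trained model satisfies
\begin{equation}\label{eq:target}
R(h)\le\hat R(h)+C_1B-\Gamma(\eta,a,\iota)+C_2\sqrt{\frac{\ln(1/\delta)}{N}}.
\end{equation}
Here $C_1,C_2$ are universal, and $\Gamma\ge0$ grows with each displayed argument. We take $n\ge2d$ and treat $n,d,\delta$ as parameters on which $\Gamma$ may depend. Proposition~\ref{prop} explains both conventions.

\section{Main Results}
We state the assumption, the structural lemma, and the bound in turn. The proofs are in Appendix~\ref{app}.

\subsection{Assumptions}
\begin{assumption}[Bounded Complexity and Loss]\label{ass}
As the model ranges over $\mathcal H$, each of $h,h^{(1)},h^{(2)}$ ranges over a class of VC dimension at most $d$. The loss takes values in $[0,1]$.
\end{assumption}

This is the VC form of~\cite[Assumption 3.3]{PW}, applied to the components of the model and with the loss normalized. Remark~\ref{rem} covers other readings of that assumption. The other two assumptions of~\cite{PW} are not required.

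\subsection{Agreement Between Independent Views}
Two independent coins can agree often only if both are heavily biased. Applying this within each class gives the following lemma (compare~\cite{DLM,Abney,BB}).

\begin{lemma}[Approximation by a Function of the Label]\label{lem}
For every model there is a map $g:\{0,1\}\to\{0,1\}$ such that
\[
P\bigl(h(X)\ne g(Y)\bigr)\le2P(\Delta)+1-\iota.
\]
\end{lemma}

The empirical loss of $g(Y)$ depends only on the number of positive labels. The complexity of $\mathcal H$ therefore matters only on the event $h(X)\ne g(Y)$, and~\eqref{eq:root} charges for that event according to the square root of its probability.

\subsection{Generalization Bound for Multimodal Co-Training}
Define the benefit term by
\begin{equation}\label{eq:gamma}
\Gamma(\eta,a,\iota)=32B\bigl(1-\sqrt{1-\eta a\iota}\,\bigr).
\end{equation}
It is nonnegative and nondecreasing in each argument, and all three partial derivatives are strictly positive when $\eta a\iota>0$. It lies between $16B\eta a\iota$ and $32B\eta a\iota$. Thus the product $\eta a\iota$, which is plotted as an illustration in~\cite[Figure 3]{PW}, becomes a valid benefit once it is scaled by $B$.

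\begin{theorem}[Generalization Bound]\label{thm}
Let Assumption~\ref{ass} hold and let $n\ge2d$. With probability at least $1-\delta$, every model in $\mathcal H$ satisfies both
\begin{equation}\label{eq:sharp}
R(h)\le\hat R(h)+\underbrace{32B\sqrt{1-\eta a\iota}}_{=\,32B-\Gamma}+384B^2+2\sqrt{\frac{\ln(24/\delta)}{n}}
\end{equation}
and
\begin{equation}\label{eq:main}
R(h)\le\hat R(h)+56B-\Gamma(\eta,a,\iota).
\end{equation}
In particular, the co-trained model satisfies~\eqref{eq:target} with $C_1=56$ and any $C_2\ge0$.
\end{theorem}

Inequality~\eqref{eq:sharp} shows that the benefit improves the rate. Fix $\delta$, and let $d\to\infty$, $n/d\to\infty$, and $\eta a\iota\to1$. The bound on $R(h)-\hat R(h)$ is then $o(B)$, whereas the supervised penalty in~\eqref{eq:target} has order $B$. Table~\ref{tab} compares our argument with the original one.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the Two Arguments}\label{tab}
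\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \textbf{Pan and Woodard~\cite{PW}} & \textbf{Theorem~\ref{thm}}\\
\midrule
Source of the benefit & Retraining on a pseudo-label mixture & A minimum is at most an average\\
Monotonicity of $\Gamma$ & Separate proposition & Read from the formula\\
Concentration & VC bound and Hoeffding's inequality & Relative VC bound\\
Views & Sufficient and independent & Arbitrary\\
Training & Good start, reliable pseudo-labels & Arbitrary\\
\bottomrule
\end{tabularx}
\end{table}

\begin{corollary}[Effect of Unlabeled Data, Agreement, and Independence]\label{cor}
Suppose $a\iota>0$. With the other quantities fixed, the bounds~\eqref{eq:sharp} and~\eqref{eq:main} strictly decrease in each of $N_U$, $a$, and $\iota$.
\end{corollary}

This is immediate from~\eqref{eq:gamma}, and it recovers Corollaries 3.8 and 3.9 of~\cite{PW}.

\begin{remark}[Other Complexity Measures]\label{rem}
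Pan and Woodard also allow $d_{\rm eff}$ to be an unspecified Rademacher-based quantity. It enters their proof only through the supervised bound $R(h)\le\hat R(h)+CB$. Whenever that bound holds, for any complexity measure, output space, or loss, \eqref{eq:target} holds with our $\Gamma$ and $C_1=C+32$, because $\Gamma\le32B$. Conversely, \eqref{eq:target} implies the supervised bound with $C=C_1+C_2$. So with unspecified constants, the original statement has a one-line proof in its full generality. That line only enlarges a constant and shows no gain from agreement, which is why we prove the stronger inequality~\eqref{eq:sharp}.
\end{remark}

It remains to justify our reading of~\eqref{eq:target}.

\begin{proposition}[Scope of the Bound]\label{prop}
Fix $C_1,C_2\ge0$. The following hold even under all the assumptions of~\cite{PW}.
\begin{enumerate}
\item[(i)] Any $\Gamma\ge0$ that is nondecreasing in $a$ and $\iota$ and makes~\eqref{eq:target} valid satisfies $\Gamma\le(C_1+C_2)B$. If it depends on $(\eta,a,\iota)$ alone, it vanishes for every rational $\eta\in(0,1)$.
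\item[(ii)] For $n=d+1$ and large $d$, inequality~\eqref{eq:target} can fail even with $\Gamma=0$.
\end{enumerate}
\end{proposition}

Hence the theorem is false if $\Gamma$ must grow strictly and be free of the sample size, and the scale $B$ in~\eqref{eq:gamma} is the largest possible up to a constant.

\section{Conclusion}
The co-training bound follows from a property of the final model. When its views are independent and agree, the model is nearly constant on each class, which leaves little room to overfit. This yields a short proof, an explicit benefit of the largest possible order, and a guarantee that holds for any training procedure.

\subsection{Limitation and Future Work}
We have not optimized the constants. Like~\eqref{eq:target}, our bound concerns a single distribution $P$. Evaluating it requires a lower bound on $\iota$, such as the assumption $\iota=1$ of~\cite{PW}. Unlabeled data enter the proof only to certify agreement, and the gain itself comes from the structure of the views; see~\cite{DSS} for a related distinction. We make no convergence claim. The strict decrease in the separate convergence theorem~\cite[Theorem 3.5]{PW} needs further hypotheses, since the errors stay constant in both examples of Appendix~\ref{app:scope}. Extending~\eqref{eq:sharp} to real-valued predictions is a natural next step.

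\begin{thebibliography}{99}
\bibitem{BM} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In \emph{COLT}, 1998.
\bibitem{PW} T. B. Pan and D. L. Woodard. Efficient generalization via multimodal co-training under data scarcity and distribution shift. arXiv:2510.07509, 2025.
\bibitem{DLM} S. Dasgupta, M. L. Littman, and D. McAllester. PAC generalization bounds for co-training. In \emph{NIPS 14}, pages 375--382, 2001.
\bibitem{Abney} S. Abney. Bootstrapping. In \emph{ACL}, 2002.
\bibitem{BB} M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. \emph{Journal of the ACM}, 57(3), 2010.
\bibitem{Leskes} B. Leskes. The value of agreement, a new boosting algorithm. In \emph{COLT}, 2005.
\bibitem{RB} D. S. Rosenberg and P. L. Bartlett. The Rademacher complexity of co-regularized kernel classes. In \emph{AISTATS}, pages 396--403, 2007.
\bibitem{WZ} W. Wang and Z.-H. Zhou. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403, 2017.
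\bibitem{CGM} C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. \emph{Annals of Mathematics and Artificial Intelligence}, 2019. arXiv:1310.5796.
\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.
\bibitem{DSS} M. Darnst\"adt, H. U. Simon, and B. Sz\"or\'enyi. Supervised learning and co-training. \emph{Theoretical Computer Science}, 2014.
\end{thebibliography}

\appendix
\section{Proof}\label{app}

\subsection{Proof of Lemma~\ref{lem}}
\begin{proof}
Let $g(y)$ be a most likely value of $h^{(1)}$ given $Y=y$. Under $P_\perp$ and given $Y=y$, the prediction $h^{(2)}$ is independent of $h^{(1)}$, so it matches $h^{(1)}$ no more often than $g(y)$ does. Hence
\[
P\bigl(h^{(1)}\ne g(Y)\bigr)\le P_\perp\bigl(h^{(1)}\ne h^{(2)}\bigr)\le P(\Delta)+1-\iota.
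\]
Adding $P(h\ne h^{(1)})\le P(\Delta)$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
Put $\varepsilon=8B$. Apply~\eqref{eq:vc} with $\delta'=\delta/3$ to the events $\Delta$ on all $N$ inputs, to the events $\{Y=y,\ h(X)\ne z\}$ with $y,z\in\{0,1\}$ on the labeled sample, and to the single event $\{Y=1\}$ on the labeled sample. By Sauer's lemma, each family has at most $(2em/d)^{3d}$ patterns on $2m$ points, for $m\ge n$. Our $\varepsilon$ is admissible because $24(2e)^3<2^{12}$ and $n/d\ge2$ give
\[
\frac{\ln\bigl(24(2em/d)^{3d}/\delta\bigr)}{m}
\le\frac{\ln\bigl(24(2en/d)^{3d}/\delta\bigr)}{n}\le15B^2.
\]
For the single event we use the smaller value $\varepsilon_0=2\sqrt{\ln(24/\delta)/n}$. All three conclusions hold together with probability at least $1-\delta$.

Now take any model, and let $s=\sqrt{1-\eta a\iota}$. At least $\eta aN$ of the $N$ inputs lie outside $\Delta$, so its empirical frequency is at most $s^2$. By~\eqref{eq:root}, $P(\Delta)\le(s+\varepsilon)^2$. Also $1-\iota\le s^2$. With $g$ from Lemma~\ref{lem}, each event $A_y=\{Y=y,\ h(X)\ne g(y)\}$ therefore satisfies $\sqrt{P(A_y)}\le2(s+\varepsilon)$. Since predictions are binary,
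\[
\ell(h(X),Y)=\ell(g(0),0)+c\,\mathbf 1_{\{Y=1\}}+c_0\mathbf 1_{A_0}+c_1\mathbf 1_{A_1},
\]
where $c=\ell(g(1),1)-\ell(g(0),0)$ and $c_y=\ell(1-g(y),y)-\ell(g(y),y)$ lie in $[-1,1]$. Subtracting the empirical mean from the true mean and using~\eqref{eq:root} on $A_0$ and $A_1$ gives
\[
R(h)-\hat R(h)\le\varepsilon_0+2\varepsilon\bigl(2(s+\varepsilon)+\varepsilon\bigr)
=4\varepsilon s+6\varepsilon^2+\varepsilon_0,
\]
which is~\eqref{eq:sharp}. Finally, \eqref{eq:main} says that $R(h)-\hat R(h)\le4\varepsilon s+3\varepsilon$. This follows from the last display if $\varepsilon\le1/3$, and from $R(h)\le1$ otherwise.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:scope}
\begin{proof}
Both examples use the zero-one loss and $h=h^{(1)}$.

(i) Let $X^{(1)}=X^{(2)}=Y$ be a fair bit, and let each view class contain only the identity. All assumptions of~\cite{PW} hold, with $R(h)=\hat R(h)=0$ and $a=\iota=1$. Then~\eqref{eq:target} forces $\Gamma(\eta,1,1)\le(C_1+C_2)B$, and monotonicity extends this to all $a,\iota$. If $\Gamma$ depends only on $(\eta,a,\iota)$, let $n\to\infty$ with $\eta,d,\delta$ fixed, so that $B\to0$.

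(ii) Let $P(Y=1)=p$ for a small fixed $p>0$. Let the views be uniform on $[0,1]$, independent of each other and of $Y$. Let each view class consist of the indicators of sets of at most $d$ points. Every classifier has risk $p$, so the views are sufficient and the initial classifiers are accurate.

With probability $1-p^n$, at most $d$ of the $n=d+1$ labels are positive. Initialize each classifier as the indicator of its positive training points. Almost surely, both fit all labels and predict $0$ on every unlabeled example, so each pseudo-label is correct with probability $1-p$. Their supervised, pseudo-label, and agreement losses are zero, and the pair is a fixed point of co-training. Thus $R(h)-\hat R(h)=p$ with probability at least $1-p^n$. For $\delta=1/2$, however, \eqref{eq:target} bounds this gap by $(C_1+C_2)B\le(C_1+C_2)\sqrt{2/n}$, which is less than $p$ for large $d$.
\end{proof}

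\end{document}
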